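# Relativized Hyperequivalence of Logic Programs under Minimal Supported Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Support and minimality can be combined in two ways. One may select the supported models that are minimal among all models, or those that are minimal among the supported ones. For the first semantics, relativized hyperequivalence is known to lie in $\Pi^P_2$. We study the second, for finite propositional programs. We characterize hyperequivalence and determine its complexity for finite and cofinite head and body alphabets, each fixed or given as input. The problem is coNP-complete if the body alphabet is fixed and cofinite. Otherwise, it is $\Pi^P_2$-complete if the head alphabet is fixed and finite, and EXPTIME-complete in all remaining cases. EXPTIME-hardness holds already for normal programs that differ by one rule $t\leftarrow t$, with sets of disjunctive facts as contexts. Distinguishing contexts may need exponentially many rules and arbitrarily long disjunctions. A fixed bound on the length of disjunctions in contexts makes the EXPTIME cases $\Pi^P_2$-complete. For Horn contexts over finite alphabets given as input, the problem is coNEXPTIME-complete.

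## 1 Introduction

We ask when one logic program can replace another if the intended models are the *minimal supported* ones, that is, the inclusion-minimal members of the family of supported models. Our main results concern the complexity of this question and the contexts needed to tell two programs apart.

Two programs are *hyperequivalent* relative to a class of contexts if they have the same intended models whenever a program from the class is added to both. For stable models, the subject began with strong equivalence (Lifschitz et al. 2001) and uniform equivalence (Eiter and Fink 2003). Eiter et al. (2007) analyzed their relativized forms. Woltran (2008) unified these notions through the classes $\mathcal{HB}(A,B)$ of programs with head atoms from $A$ and body atoms from $B$. He showed that facts and rules $a\leftarrow b$ always suffice to distinguish two inequivalent programs. Fink (2011) extended the framework to propositional theories.

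The closest earlier work is that of Truszczyński and Woltran (2008; 2009). They treated supported models and *supported minimal* models, which are the supported models that are minimal among *all* models. Their 2009 paper classifies hyperequivalence for these two semantics and for stable models, over finite and cofinite alphabets. Every problem in that classification is complete for coNP or $\Pi^P_2$. Higher levels of the polynomial hierarchy arise when stable models are compared only after projection (Eiter et al. 2005; Oetsch et al. 2007).

Minimal supported models lie between two of the semantics just mentioned:
$$\text{stable}\ \subseteq\ \text{supported minimal}\ \subseteq\ \text{minimal supported}\ \subseteq\ \text{supported}.$$
To our knowledge, their hyperequivalence has not been studied. One might expect it to behave like that of their neighbors, but it does not. Take normal programs, with sets of disjunctive facts as contexts. Hyperequivalence is then coNP-complete for each of the other three semantics. For minimal supported models it is EXPTIME-complete, and so provably has no polynomial-time algorithm, although no projection is involved.

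We trace this jump to atoms that a context may use in heads but not in bodies, and obtain the full classification for finite and cofinite alphabets. We also show that, unlike for stable models, the syntactic form of contexts affects both the equivalence relation and its complexity.

## 2 Motivation

For a normal program, the minimal supported models are the minimal models of its completion (Clark 1978). They exist whenever a supported model does, which is not true of supported minimal models. For instance, $\{a\leftarrow b;\ b\leftarrow b;\ \leftarrow \mathit{not}\ a\}$ has the single supported model $\{a,b\}$, and this is not a minimal model.

The following example shows the phenomenon behind our results.

**Example 1.** Let $P$ consist of the rules
$$a\leftarrow b,\mathit{not}\ c;\qquad b\leftarrow a,c;\qquad c\leftarrow a,c;\qquad \leftarrow a,\mathit{not}\ b,$$
and let $Q=P\cup\{a\leftarrow a\}$. Over these atoms, both programs have the models $\emptyset$, $\{c\}$, $\{a,b\}$, $\{b,c\}$ and $\{a,b,c\}$. The extra rule gives new support only in the last of them.

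Add a set $T\subseteq\{a,b,c\}$ of facts. Then $P\cup T$ has a supported model: $\{a,b,c\}$ if $a\in T$, $\{a,b\}$ if $T=\{b\}$, and $T$ otherwise. So the extra rule never produces a new *minimal* supported model, and no set of facts distinguishes $P$ and $Q$.

Now add the disjunctive fact $a\vee b$. The models $\{a,b\}$, $\{b,c\}$ and $\{a,b,c\}$ remain. With $P$, they lack support for $b$, $c$ and $a$, respectively, so there is no supported model. With $Q$, the set $\{a,b,c\}$ is supported, and hence minimal supported. ∎

Thus, to make a model minimal, a context must spoil every smaller model, either by falsifying it or by withholding support from it. These aims conflict, because a fact that falsifies one model may support another. Resolving the conflict can take exponentially many steps.

This matters for the two kinds of modules considered by Truszczyński and Woltran (2009). Write $X^c$ for the complement of a set $X$ of atoms, and let $L$ be the set of local atoms of a module. A module that *defines* the atoms of $D$ admits the contexts $\mathcal{HB}((D\cup L)^c,L^c)$. A module that *completes* their definitions admits $\mathcal{HB}(L^c,(D\cup L)^c)$. With $D$ and $L$ in the input, our results put the comparison of defining modules in $\Pi^P_2$, and make that of completing modules EXPTIME-complete.

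## 3 Technical Preliminaries

**Programs and models.** Fix a countably infinite set $At$ of atoms. A *program* is a finite set of rules
$$a_1\vee\dots\vee a_k\leftarrow b_1,\dots,b_m,\mathit{not}\ c_1,\dots,\mathit{not}\ c_n.$$
The head of such a rule $r$ is $hd(r)=\{a_1,\dots,a_k\}$. A rule with an empty head is a *constraint*. A rule with an empty body is a *disjunctive fact*, and we identify it with its head. The *width* of a program is the largest size of a head in it. Programs of width at most 1 are *normal*, and normal programs without $\mathit{not}$ are *Horn*.

We write $At(P)$ for the set of atoms in $P$. Interpretations are finite sets of atoms, and satisfaction is classical. We put $Y|_A=Y\cap A$ and $Y-g=Y\setminus\{g\}$, and use $\subset$ for proper inclusion.

A rule $r$ *supports* an atom $a$ in $Y$ if $Y$ satisfies its body and $hd(r)\cap Y=\{a\}$. The *gap* $G_P(Y)$ is the set of atoms of $Y$ that no rule of $P$ supports in $Y$. A model $Y$ of $P$ is *supported* if $G_P(Y)=\emptyset$ (Brass and Dix 1997). It is *minimal supported* if, in addition, no proper subset of it is a supported model of $P$.

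**Hyperequivalence.** A context $R$ *distinguishes* $P$ and $Q$ if $P\cup R$ and $Q\cup R$ have different minimal supported models. The programs are *minsupp-equivalent* relative to a class of contexts if no member of the class distinguishes them. As in the earlier work, $\mathcal{HB}(A,B)$ includes disjunctive programs.

A pair $(R,Y)$ *separates $Q$ from $P$* if $Y$ is a supported model of $Q\cup R$ and no subset of $Y$ is a supported model of $P\cup R$.

**Lemma 1.** *A context $R$ distinguishes $P$ and $Q$ if and only if some pair $(R,Y)$ separates $Q$ from $P$, or $P$ from $Q$.*

*Proof.* Two families of finite sets have the same minimal members exactly when each member of either family includes a member of the other. ∎

**Decision problems.** Following Truszczyński and Woltran (2009), we write $\mathrm{MINSUPP}_{\delta,\varepsilon}(\alpha,\beta)$ for the problem of deciding whether two given programs are minsupp-equivalent relative to $\mathcal{HB}(A,B)$.

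The parameters $\delta$ and $\alpha$ describe the head alphabet $A$. It is a finite set if $\delta=d$, and the complement of a finite set if $\delta=c$. That finite set is part of the input if $\alpha$ is the symbol "$\cdot$", and is the fixed set $\alpha$ otherwise. The parameters $\varepsilon$ and $\beta$ describe the body alphabet $B$ in the same way.

We call a problem *body-cofinite* if its body alphabet is both fixed and cofinite, and *head-finite* if its head alphabet is both fixed and finite.

## 4 Minsupp-equivalence

### 4.1 Characterization

Fix arbitrary $A,B\subseteq At$. An *ideal* on a finite set $W$ is a possibly empty family of subsets of $W$ that is closed under taking subsets. It is *proper* if it does not contain $W$. For a family $\mathcal H$ of subsets of $W$, let
$$I_W(\mathcal H)=\{X\subseteq W\mid X\cap H=\emptyset\text{ for some }H\in\mathcal H\}.$$
These are the subsets of $W$ that falsify the disjunctive facts $\mathcal H$. Every ideal on $W$ has this form, with $\mathcal H$ consisting of the complements of its members. The ideal $I_W(\mathcal H)$ is proper exactly when $\emptyset\notin\mathcal H$.

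For an interpretation $Y$ and a family $\mathcal H$ of subsets of $Y|_A$, define
$$R(Y,\mathcal H)=\mathcal H\cup\{\leftarrow\mathit{not}\ b\mid b\in Y|_B\}.$$
This context belongs to $\mathcal{HB}(A,B)$.

**Lemma 2.** *Let $I=I_{Y|_A}(\mathcal H)$. A set $Z\subseteq Y$ is a supported model of $P\cup R(Y,\mathcal H)$ if and only if $Z\models P$, $Z|_B=Y|_B$, $Z|_A\notin I$, and $(Z-g)|_A\in I$ for every $g\in G_P(Z)$.*

*Proof.* The constraints express that $Z|_B=Y|_B$. The facts hold in $Z$ exactly when $Z|_A\notin I$. If they hold, a fact $H$ supports $g\in Z$ exactly when $H$ misses $Z-g$. ∎

We call an ideal $I$ on $Y|_A$ *$(P,Y)$-closed* if every model $Z\subseteq Y$ of $P$ with $Z|_B=Y|_B$ satisfies
$$\text{if }(Z-g)|_A\in I\text{ for all }g\in G_P(Z),\text{ then }Z|_A\in I.\tag{$*$}$$
By Lemma 2, this says that the corresponding context leaves $P$ without a supported model inside $Y$.

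The next notion plays the role of the witnesses of Woltran (2008), with an ideal in place of a single interpretation. A *witness* for $(Q,P)$ is a pair $(Y,I)$ such that

1. $Y\subseteq At(P\cup Q)$ and $Y\models Q$;
2. $I$ is a proper $(P,Y)$-closed ideal on $Y|_A$;
3. $(Y-g)|_A\in I$ for every $g\in G_Q(Y)$.

Conditions 2 and 3 imply $G_Q(Y)\subseteq A$.

**Lemma 3.**

*(a) If $(Y,I_{Y|_A}(\mathcal H))$ is a witness for $(Q,P)$, then $(R(Y,\mathcal H),Y)$ separates $Q$ from $P$.*

*(b) If $R\in\mathcal{HB}(A,B)$ and $(R,M)$ separates $Q$ from $P$, then $(Q,P)$ has a witness $(Y,I_{Y|_A}(\mathcal H))$ with $\mathcal H=\{hd(r)\cap Y\mid r\in R'\}$ for some $R'\subseteq R$.*

*Proof.* Part (a) is immediate from Lemma 2.

For (b), put $Y=M\cap At(P\cup Q)$ and $E=M\setminus Y$. Let $R'$ consist of the rules of $R$ whose bodies hold in $M$ and whose heads miss $E$. Define $\mathcal H$ as in the statement, and let $I=I_{Y|_A}(\mathcal H)$.

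Clearly $Y\models Q$. Since $M\models R$, the members of $\mathcal H$ are nonempty, so $I$ is proper. We have $G_Q(M)=G_Q(Y)\cup E$, and $R$ supports each of these atoms in $M$. For $g\in G_Q(Y)$ this gives $\{g\}\in\mathcal H$, and condition 3 follows.

It remains to prove closedness. Suppose that a model $Z\subseteq Y$ of $P$ with $Z|_B=Y|_B$ violates $(*)$, and let $Z'=Z\cup E$. Then $Z'\models P$ and $Z'|_B=M|_B$. Hence the same rules of $R$ have true bodies in $Z'$ and in $M$. The head of such a rule either meets $E$, or meets $Z$ because $Z|_A\notin I$. Thus $Z'\models R$.

Finally, $G_P(Z')=G_P(Z)\cup E$. A rule of $R$ that supports an atom of $E$ in $M$ also supports it in $Z'$. For $g\in G_P(Z)$, we have $(Z-g)|_A\in I$ and $Z|_A\notin I$. So some $r\in R'$ has $hd(r)\cap Z=\{g\}$, and it supports $g$ in $Z'$. Therefore $Z'\subseteq M$ is a supported model of $P\cup R$, a contradiction. ∎

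We can now attach an invariant to a single program. The power set of $Y|_A$ is $(P,Y)$-closed, and so is any intersection of $(P,Y)$-closed ideals. For $G\subseteq Y|_A$, let $cl_P(G,Y)$ be the least $(P,Y)$-closed ideal containing $(Y-g)|_A$ for all $g\in G$. Define
$$MS_A^B(P)=\{(G,Y)\mid G\subseteq Y|_A\text{ and }Y|_A\in cl_P(G,Y)\}.$$

**Theorem 1.** *For all programs $P,Q$ and all $A,B\subseteq At$, the following are equivalent:*

*(i) $P$ and $Q$ are minsupp-equivalent relative to $\mathcal{HB}(A,B)$;*

*(ii) $MS_A^B(P)=MS_A^B(Q)$;*

*(iii) neither $(Q,P)$ nor $(P,Q)$ has a witness.*

*Proof.* (i)⇒(ii). Suppose that $(G,Y)\in MS_A^B(Q)\setminus MS_A^B(P)$, the other case being symmetric. The ideal $I=cl_P(G,Y)$ is proper. It is not $(Q,Y)$-closed, as it would then include $cl_Q(G,Y)$. Write $I=I_{Y|_A}(\mathcal H)$ and $R=R(Y,\mathcal H)$. By Lemma 2, $Q\cup R$ has a supported model inside $Y$ and $P\cup R$ has none. By Lemma 1, this contradicts (i).

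(ii)⇒(iii). Let $(Y,I)$ be a witness for $(Q,P)$, and put $G=G_Q(Y)$. Condition $(*)$ for $Q$ and $Z=Y$ gives $(G,Y)\in MS_A^B(Q)$. Since $cl_P(G,Y)\subseteq I$, this pair is not in $MS_A^B(P)$. A witness for $(P,Q)$ is treated symmetrically.

(iii)⇒(i). This follows from Lemmas 1 and 3(b). ∎

### 4.2 Upper bounds

Let $V=At(P\cup Q)$. We call the atoms of $V\setminus B$ *unread*, and those of $(V\cap A)\setminus B$ *write-only*.

**Theorem 2.** *Every problem $\mathrm{MINSUPP}_{\delta,\varepsilon}(\alpha,\beta)$ is in EXPTIME. On instances of size $N$ with $O(\log N)$ write-only atoms it is in $\Pi^P_2$, and on those with $O(\log N)$ unread atoms it is in coNP. In particular, head-finite problems are in $\Pi^P_2$ and body-cofinite problems are in coNP.*

*Proof.* By Theorem 1 and symmetry, it suffices to test whether $(Q,P)$ has a witness. It has one exactly when some model $Y\subseteq V$ of $Q$ with $G_Q(Y)\subseteq A$ makes $cl_P(G_Q(Y),Y)$ proper. We compute this ideal by applying $(*)$ and closing under subsets until nothing changes. At most $2^{|V|}$ sets can be added, so trying all $Y$ takes time $2^{O(|V|)}N^{O(1)}$.

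Suppose that there are $w$ write-only atoms and $u\ge w$ unread atoms. A set added by $(*)$ has the form $Z|_A$ with $Z|_B=Y|_B$, so it is determined by its write-only atoms. Hence $cl_P(G_Q(Y),Y)$ is the downward closure of at most $|V|+2^w$ sets.

We may therefore guess $Y$ and a list of at most that many sets generating an ideal $I$. For $w=O(\log N)$, the guess has polynomial size, and all conditions on a witness except closedness can be checked in polynomial time. Closedness is a coNP test. It concerns at most $2^u$ sets $Z$, so it takes polynomial time if $u=O(\log N)$. ∎

### 4.3 Lower bounds and exact complexity results

Like Alviano et al. (2014), we describe the programs in our reductions by listing the models they should have. The next lemma, proved in the appendix, turns such lists into programs.

**Lemma 4.** *Fix $k\geq 1$. Let $\varphi_1,\dots,\varphi_k$ be CNF formulas over a finite set $U$, no two with a common model, and let $G_1,\dots,G_k\subseteq U$. One can construct in polynomial time a normal program $S$ over $U$ such that the models of $S$ inside $U$ are those of $\varphi_1\vee\dots\vee\varphi_k$, and $G_S(Z)=Z\cap G_i$ for every model $Z\subseteq U$ of $\varphi_i$.*

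We encode strings $s\in\{0,1\}^n$ and $\sigma\in\{0,1\}^m$, where $n,m\ge1$, with two atoms per position:
$$[s]=\{v_j^{s_j}\mid 1\le j\le n\},\qquad \langle\sigma\rangle=\{d_j^{\sigma_j}\mid 1\le j\le m\}.$$
A CNF condition on strings translates directly into a CNF condition on their codes.

Each reduction uses a finite set $V$ of atoms, chosen disjoint from any fixed sets $\alpha,\beta$. We can then place $V$ relative to the alphabets as follows.

- If the problem is not body-cofinite, we can arrange $V\cap B=\emptyset$. This is automatic for a fixed finite $B$. Otherwise we supply $B=\emptyset$ or $B=V^c$.
- If the problem is head-finite, then $V\cap A=\emptyset$.
- If the problem is not head-finite, we can arrange $V\subseteq A$. This is automatic for a fixed cofinite $A$. Otherwise we supply $A=V$ or $A=At$.

**Theorem 3.** *Every problem $\mathrm{MINSUPP}_{\delta,\varepsilon}(\alpha,\beta)$ is coNP-hard. Those that are head-finite and not body-cofinite are $\Pi^P_2$-hard. In both reductions the programs are normal, and the empty context distinguishes the inequivalent pairs.*

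*Proof.* Given a CNF formula $\varphi$, Lemma 4 yields a program $P$ whose models over the atoms of $\varphi$ are those of $\varphi$, all with empty gaps. Let $Q=\{f\leftarrow;\ \leftarrow f\}$. If $\varphi$ is unsatisfiable, neither program has a model in any context. Otherwise, the empty context distinguishes them.

For the second claim, take a QBF $\forall x_1\dots x_n\exists y_1\dots y_m\,\varphi$ with $\varphi$ in CNF. Let $W$ be the set of all $d$-atoms. By Lemma 4, let $P$ have the models $[s]\cup\langle\sigma\rangle$ with $s\sigma\models\varphi$. Let $Q$ have these models and all sets $[s]\cup W$. All gaps are empty.

Arrange $V\cap(A\cup B)=\emptyset$. The only proper ideal on $\emptyset$ is the empty family, so the context obtained from any witness is empty. By Theorem 1 and Lemma 3(a), the programs are equivalent exactly when the empty context does not distinguish them. By Lemma 1, this means that each $[s]\cup W$ includes a model of $P$, that is, that the QBF is true. ∎

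For EXPTIME-hardness, we place one model above all models of a given program, in the spirit of the saturation technique of Eiter and Gottlob (1995). Let $S$ be a normal program over $U$, let $t\notin U$, and put $V=U\cup\{t\}$. Let $S'$ result from adding $\mathit{not}\ t$ to every body in $S$. Define
$$P_S=S'\cup\{u\leftarrow t\mid u\in U\},\qquad Q_S=P_S\cup\{t\leftarrow t\}.$$
Inside $U$, both programs have the same models and gaps as $S$. Their only other model inside $V$ is $V$ itself. Its gap is $\{t\}$ for $P_S$ and is empty for $Q_S$.

Call an ideal $I$ on $U$ *$S$-closed* if it contains every model $Z\subseteq U$ of $S$ such that $Z-g\in I$ for all $g\in G_S(Z)$.

**Lemma 5.** *Suppose that $V\subseteq A$ and $V\cap B=\emptyset$.*

*(a) If $I_U(\mathcal H)$ is proper and $S$-closed, then the facts $\mathcal H$ distinguish $P_S$ and $Q_S$.*

*(b) If $R\in\mathcal{HB}(A,B)$ distinguishes $P_S$ and $Q_S$, then $I_U(\{hd(r)\cap U\mid r\in R'\})$ is proper and $S$-closed for some $R'\subseteq R$.*

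*Proof.* (a) The pair $(V,I_V(\mathcal H))$ is a witness for $(Q_S,P_S)$. Indeed, $(*)$ holds for $Z\subseteq U$ by assumption, and for $Z=V$ because $V-t=U$ is not in the ideal. Now apply Lemmas 3(a) and 1.

(b) Every supported model of $P_S\cup R$ is a supported model of $Q_S\cup R$. So Lemmas 1 and 3(b) give a witness $(Y,I)$ for $(Q_S,P_S)$, defined by the heads of some $R'\subseteq R$.

If $Y\subseteq U$, then $Y$ has the same gap for both programs, and $(*)$ for $Z=Y$ contradicts properness. Hence $Y=V$. Also $U\notin I$, since otherwise $(*)$ would give $V\in I$. The members of $I$ contained in $U$ therefore form a proper $S$-closed ideal, which is the ideal in the statement. ∎

Thus the comparison of $P_S$ and $Q_S$ asks whether $S$ keeps a supported model under all consistent sets of disjunctive facts over $U$. This is an analogue of *super-coherence*, which concerns stable models and ordinary facts (Alviano et al. 2014).

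The following observation lets us extend a member of a closed ideal upward.

**Lemma 6.** *Let $I$ be $S$-closed, $K\in I$, and $K\subseteq M\subseteq U$. If every $Z$ with $K\subset Z\subseteq M$ is a model of $S$ with $G_S(Z)\subseteq Z\setminus K$, then $M\in I$.*

*Proof.* By induction on $|Z|$, every $Z$ between $K$ and $M$ is in $I$. Indeed, for $Z\neq K$ and $g\in G_S(Z)$, the set $Z-g$ is a smaller set between $K$ and $M$. ∎

We reduce from a succinct form of the path systems of Cook (1974). Let $\varphi$ be a CNF formula in $m\ge 3n$ variables. For an assignment $\sigma\in\{0,1\}^m$, let $\sigma^1,\sigma^2,\sigma^3$ be its first three blocks of length $n$. A set $D\subseteq\{0,1\}^n$ is *$\varphi$-closed* if it contains $0^n$, and contains $\sigma^3$ whenever $\sigma\models\varphi$ and $\sigma^1,\sigma^2\in D$. The next fact is standard, and the appendix gives the argument.

**Lemma 7.** *Given $n$ and $\varphi$, it is EXPTIME-hard to decide whether every $\varphi$-closed set contains $1^n$.*

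Let $U$ consist of the $v$-atoms, the $d$-atoms and three further atoms $p_1,p_2,e$. Put $F=[1^n]\cup\{e\}$. Let $S(\varphi)$ be a normal program with the following models inside $U$, where $E$ always denotes a nonempty set.

| Type | Model | Conditions | Gap |
|---|---|---|---|
| 1 | $[0^n]$ | | $\emptyset$ |
| 2 | $[s]\cup E$ | $E\subseteq\langle\sigma\rangle\cup\{p_i\}$ for some $\sigma$ and $i\in\{1,2\}$, with $\sigma^i=s$ if $p_i\in E$ | $E$ |
| 3 | $\langle\sigma\rangle\cup\{p_1,p_2\}$ | $\sigma\models\varphi$ | $\{p_1,p_2\}$ |
| 4 | $\langle\sigma\rangle\cup\{p_1,p_2\}\cup E$ | $\sigma\models\varphi$ and $E\subseteq[\sigma^3]$ | $E$ |
| 5 | $F$ | | $\{e\}$ |
| 6 | $F\cup E$ | $E\subseteq U\setminus F$ | $E$ |

The appendix verifies that Lemma 4 applies, so $S(\varphi)$ can be built in polynomial time. Informally, type 2 records that a premise of the inference $\sigma$ has been derived. Type 3 joins the two premises, and type 4 produces the conclusion.

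**Lemma 8.**

*(a) If $I$ is a proper $S(\varphi)$-closed ideal, then $\{s\mid[s]\in I\}$ is $\varphi$-closed and omits $1^n$.*

*(b) If some $\varphi$-closed set omits $1^n$, then there is a proper $S(\varphi)$-closed ideal.*

*Proof.* (a) Type 1 gives $[0^n]\in I$. Let $\sigma\models\varphi$ and $[\sigma^1],[\sigma^2]\in I$. For $i=1,2$, Lemma 6 and type 2 give $[\sigma^i]\cup\langle\sigma\rangle\cup\{p_i\}\in I$, and so $\langle\sigma\rangle\cup\{p_i\}\in I$. Type 3 now gives $\langle\sigma\rangle\cup\{p_1,p_2\}\in I$. By Lemma 6 and type 4, the union of this set with $[\sigma^3]$ is in $I$. Hence $[\sigma^3]\in I$.

If $[1^n]$ were in $I$, type 5 would give $F\in I$. Lemma 6 and type 6 would then give $U\in I$, contrary to properness.

(b) Let $D$ be $\varphi$-closed with $1^n\notin D$. Call the following sets *forbidden*:

- the set $\{e\}$;
- the sets $[s]$ with $s\notin D$;
- the sets $\langle\sigma\rangle\cup\{p_i\}$ with $i\in\{1,2\}$ and $\sigma^i\notin D$.

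The subsets of $U$ that include no forbidden set form a proper ideal $I$. Let $Z$ be a model such that $Z-g\in I$ for all $g$ in its gap. We show that $Z\in I$, according to the type of $Z$.

*Type 1.* This holds because $0^n\in D$.

*Type 2.* For any $g\in E$, we have $[s]\subseteq Z-g$, so $s\in D$. The only other subset of $Z$ that could be forbidden is $E$, when $E=\langle\sigma\rangle\cup\{p_i\}$. In that case $\sigma^i=s\in D$.

*Type 3.* The only subsets that could be forbidden are $Z-p_1$ and $Z-p_2$, and both are in $I$.

*Type 4.* For any $g\in E$, we have $\langle\sigma\rangle\cup\{p_1,p_2\}\subseteq Z-g$. Thus $\sigma^1,\sigma^2\in D$, and so $\sigma^3\in D$. Hence no subset of $Z$ is forbidden.

*Types 5 and 6.* These cannot occur. The gap is nonempty, and removing one of its atoms leaves a superset of $[1^n]$, which is forbidden. ∎

**Theorem 4.** *Every problem $\mathrm{MINSUPP}_{\delta,\varepsilon}(\alpha,\beta)$ that is neither head-finite nor body-cofinite is EXPTIME-hard, even if $P$ is normal and $Q=P\cup\{t\leftarrow t\}$.*

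*Proof.* Let $S=S(\varphi)$, and arrange $V\subseteq A$ and $V\cap B=\emptyset$. By Lemma 5, $P_S$ and $Q_S$ are equivalent exactly when there is no proper $S$-closed ideal. By Lemma 8, this holds exactly when every $\varphi$-closed set contains $1^n$. Lemma 7 completes the proof. ∎

Theorems 2–4 give the classification.

**Corollary 1.** *The problem $\mathrm{MINSUPP}_{\delta,\varepsilon}(\alpha,\beta)$ is coNP-complete if it is body-cofinite, $\Pi^P_2$-complete if it is head-finite but not body-cofinite, and EXPTIME-complete otherwise. The same holds when the compared programs are normal.*

The last case includes the fixed class $\mathcal{HB}(At,\emptyset)$ of all sets of disjunctive facts.

## 5 Minsupp-equivalence for restricted contexts

### 5.1 Size and width of contexts

Let two programs with $N$ atoms in total be inequivalent relative to $\mathcal{HB}(A,B)$. By Lemma 3, some context in this class with at most $2^N+N$ rules distinguishes them. Exponential size cannot be avoided.

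**Theorem 5.** *For every odd $n$, there are two normal programs with $12n+4$ atoms and of size polynomial in $n$ that are distinguished by a context in $\mathcal{HB}(At,\emptyset)$, but by no such context with fewer than $2^{n-1}$ rules.*

*Proof.* Call a string even or odd according to its number of ones. Let $\varphi$ say that $\sigma^3$ is even or $\sigma^1$ is odd. With $2n$ additional variables for the parities of prefixes, this is a CNF formula with $m=5n$. The even strings form a $\varphi$-closed set. It is the only one that omits $1^n$, since $0^n$ yields every even string and any odd string yields $1^n$.

Let $S=S(\varphi)$. By Lemmas 8(b) and 5(a), some $R\in\mathcal{HB}(At,\emptyset)$ distinguishes $P_S$ and $Q_S$. For any such $R$, Lemmas 5(b) and 8(a) give a family $\mathcal H$ with $|\mathcal H|\le|R|$ such that $[s]$ misses a member of $\mathcal H$ exactly when $s$ is even.

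If $s\ne s'$ are even, then $[s]\cup[s']$ includes the code of an odd string, obtained by changing $s$ in one position where they differ. So $[s]$ and $[s']$ cannot miss the same member of $\mathcal H$. Hence $|\mathcal H|\ge2^{n-1}$. ∎

Next, each increase in the width of contexts gives a strictly finer equivalence.

**Theorem 6.** *For every $k\ge2$, there are two normal programs that are distinguished by the fact $a_1\vee\dots\vee a_k$, but by no context in $\mathcal{HB}(At,\emptyset)$ of width less than $k$.*

*Proof.* Let $U=\{a_1,\dots,a_k,c\}$. By Lemma 4, let $S$ have the following models:

- $\{c\}$, with an empty gap;
- $\{a_1,a_i\}$ for $i\ge2$, with gap $\{a_1\}$;
- $\{a_1,c\}$, with gap $\{c\}$;
- each $Z$ with $\{a_1,c\}\subset Z\subseteq U$, with gap $Z\setminus\{a_1,c\}$.

Every $S$-closed ideal contains $\{c\}$. If it contains some $\{a_i\}$, then it contains $\{a_1\}$, then $\{a_1,c\}$, and then $U$ by Lemma 6. Thus the only possible proper closed ideal is $I=\{\emptyset,\{c\}\}$. It is indeed closed: each model other than $\{c\}$ has a nonempty gap, and still contains some $a_i$ after a gap atom is removed.

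We have $I=I_U(\{\{a_1,\dots,a_k\}\})$. Conversely, if $I=I_U(\mathcal H)$, then some member of $\mathcal H$ misses $\{c\}$, and this member must contain every $a_i$. Lemma 5 gives both claims for $P_S$ and $Q_S$. ∎

### 5.2 Upper bounds

For fixed $k\ge1$, let $\mathrm{MINSUPP}^k_{\delta,\varepsilon}(\alpha,\beta)$ be the variant in which contexts have width at most $k$. The case $k=1$ is that of normal contexts. Let $\mathrm{MINSUPP}^{Horn}_{d,d}(\cdot,\cdot)$ be the variant with Horn contexts over finite alphabets given as input.

**Theorem 7.** *Every problem $\mathrm{MINSUPP}^k_{\delta,\varepsilon}(\alpha,\beta)$ is in $\Pi^P_2$, and in coNP if it is body-cofinite. The problem $\mathrm{MINSUPP}^{Horn}_{d,d}(\cdot,\cdot)$ is in coNEXPTIME.*

*Proof.* By Lemmas 1 and 3, a distinguishing context of width at most $k$ exists exactly when there is a witness, in either direction, whose ideal is given by a family $\mathcal H$ of sets of size at most $k$. Such a family has polynomial size. We guess it together with $Y$, and verify the witness as in Theorem 2.

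There are at most $(|A|+1)2^{|B|}$ Horn rules with heads in $A$ and bodies in $B$. In exponential time, we can guess a set of them and compare the minimal supported models by exhaustive search. ∎

### 5.3 Lower bounds and exact complexity results

**Theorem 8.** *For every $k\ge1$, the problem $\mathrm{MINSUPP}^k_{\delta,\varepsilon}(\alpha,\beta)$ is coNP-complete if it is body-cofinite, and $\Pi^P_2$-complete otherwise.*

*Proof.* By Theorems 3 and 7, it remains to prove $\Pi^P_2$-hardness when we can arrange $V\subseteq A$ and $V\cap B=\emptyset$.

Take a QBF $\forall X\exists Y\varphi$, where $\varphi$ is in CNF and has at least one clause. Let $C$ contain a new atom $w_c$ for each clause $c$. Put $W=Y\cup C$ and $U=X\cup W$. Let $S$ consist of the rules
$$y\leftarrow y,C\quad(y\in Y),\qquad w_c\leftarrow C,\ell\quad(\ell\text{ a literal of }c),\qquad\leftarrow\mathit{not}\ W.$$
Here $\neg$ is read as $\mathit{not}$, and $\mathit{not}\ W$ lists the negations of all atoms of $W$.

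The models of $S$ are the sets that meet $W$. The gap of a model $Z\subseteq U$ includes $Z\cap X$, and equals it exactly when $C\subseteq Z$ and $Z\models\varphi$.

Suppose that the QBF is false, and let $T\subseteq X$ be an assignment with no satisfying extension. The ordinary facts $T$ define the proper ideal $\{Z\subseteq U\mid T\not\subseteq Z\}$. A model $Z$ violating its closedness would have $G_S(Z)\subseteq T\subseteq Z$. Then $Z\cap X=T$ and $Z\models\varphi$, which is impossible. By Lemma 5(a), the facts $T$ distinguish $P_S$ and $Q_S$.

Now suppose that the QBF is true and that $I$ is a proper $S$-closed ideal. Choose a minimal $T\subseteq X$ with $T\cup W\notin I$. Then $(T-x)\cup W\in I$ for all $x\in T$. Choose $J\subseteq Y$ with $T\cup J\models\varphi$. The model $T\cup J\cup C$ has gap $T$, so it belongs to $I$. Hence $T\in I$.

Take a minimal $Z\notin I$ with $T\subseteq Z\subseteq T\cup W$. As $Z\ne T$, it is a model of $S$. Moreover, $Z-g\in I$ for every $g\in Z$: by the choice of $T$ if $g\in T$, and by the choice of $Z$ otherwise. This contradicts closedness. By Lemma 5(b), no context in $\mathcal{HB}(A,B)$ distinguishes $P_S$ and $Q_S$. ∎

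Removing negation from normal contexts raises the complexity again. The constraints $\leftarrow\mathit{not}\ b$ allowed us to consider one assignment to the body alphabet at a time. Without them, a context must treat all these assignments in a compatible way.

**Theorem 9.** *The problem $\mathrm{MINSUPP}^{Horn}_{d,d}(\cdot,\cdot)$ is coNEXPTIME-complete, even if $P$ is normal and $Q=P\cup\{t\leftarrow t\}$.*

*Proof.* Membership is given by Theorem 7. For hardness, we use the NEXPTIME-completeness of 3-colorability for graphs on $\{0,1\}^n$ whose edge relation is given by a Boolean circuit (Papadimitriou and Yannakakis 1986). Adding variables for the gates, we obtain a CNF formula $\varphi$ such that the edges are the pairs $(\sigma^1,\sigma^2)$ with $\sigma\models\varphi$.

Let $B$ consist of two copies of the $v$-atoms, with codes $[s]_1$ and $[s]_2$. Let $A=A_1\cup A_2$, where $A_i=\{c_{i,1},c_{i,2},c_{i,3}\}$. Let $U$ consist of $A$, $B$, the $d$-atoms, and atoms $h_{p,q}$ for $p,q\in\{1,2,3\}$. We prescribe the following models for a program $S$.

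| Type | Model | Conditions | Gap |
|---|---|---|---|
| I | $[s]_i\cup A_{3-i}$ | $i\in\{1,2\}$ | $\emptyset$ |
| II | $[s]_1\cup[s]_2\cup A\cup\{h_{p,q}\}$ | $p\ne q$ | $\{c_{1,p},c_{2,q}\}$ |
| III | $[\sigma^1]_1\cup[\sigma^2]_2\cup\langle\sigma\rangle\cup A\cup\{h_{p,p}\}$ | $\sigma\models\varphi$ | $\{c_{1,p},c_{2,p}\}$ |

Fixing the indices $i,p,q$ splits these models into eleven disjoint classes. Each is defined by unit and binary clauses, together with $\varphi$ for type III. So Lemma 4 provides $S$.

Let $R\in\mathcal{HB}(A,B)$ be Horn. As $t\notin A$, the supported models of $P_S\cup R$ are those of $S\cup R$. The program $Q_S\cup R$ has the same ones, and also $V$ exactly when $R$ has no constraints. Thus $R$ distinguishes $P_S$ and $Q_S$ exactly when it has no constraints and $S\cup R$ has no supported model.

For $R$ without constraints, let $T_R(Z)\subseteq A$ be the set of heads of its rules whose bodies hold in $Z$. This operator is monotone and depends only on $Z|_B$. A model $Z$ of $S$ is a supported model of $S\cup R$ exactly when
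$$G_S(Z)\subseteq T_R(Z)\subseteq Z.$$

Given a 3-coloring $\chi$, take the rules $c_{i,\chi(s)}\leftarrow[s]_i$ for all $i$ and $s$. The second inclusion fails for type I, and the first fails for types II and III. So this context distinguishes the programs.

Conversely, let $R$ distinguish them. For type I, the second inclusion must fail. So for all $i$ and $s$ there is a color $\chi_i(s)$ with $c_{i,\chi_i(s)}\in T_R([s]_i)$. Models of types II and III include $A$, so for them the first inclusion must fail. By monotonicity, type II gives $\chi_1(s)=\chi_2(s)$ for every $s$, and type III gives $\chi_1(s)\ne\chi_2(s')$ for every edge $(s,s')$. Hence $\chi_1$ is a 3-coloring. ∎

## 6 Discussion

Table 1 sets our classification beside that of Truszczyński and Woltran (2009) for supported minimal models.

**Table 1.** Complexity of hyperequivalence. Each problem is complete for the class shown.

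| Problem | Supported minimal | Minimal supported | Minimal supported, contexts of width $\le k$ |
|---|---|---|---|
| body-cofinite | coNP | coNP | coNP |
| head-finite, not body-cofinite | $\Pi^P_2$ | $\Pi^P_2$ | $\Pi^P_2$ |
| head alphabet fixed to $At$, not body-cofinite | coNP | EXPTIME | $\Pi^P_2$ |
| all others | $\Pi^P_2$ | EXPTIME | $\Pi^P_2$ |

Unless PSPACE = EXPTIME, the EXPTIME-complete problems have no polynomial-time translation into propositional answer-set programs or quantified Boolean formulas. Theorems 2 and 7 give two ways back into $\Pi^P_2$. A module can leave only logarithmically many of its atoms write-only, or it can admit only contexts of bounded width.

Two questions remain. We treated Horn contexts only for finite alphabets given as input, and have not classified the other ways of specifying alphabets. It would also be useful to know which restrictions on the positive dependencies of the compared programs lower the complexity, since our reductions rely on rules by which atoms support themselves.

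## Appendix

*Proof of Lemma 4.* For a clause $c$, let $\bar c$ be the rule body that holds exactly when $c$ is false. The program $S$ contains the constraints
$$\leftarrow\bar c_1,\dots,\bar c_k$$
for all choices of clauses $c_j$ of $\varphi_j$. For each $i$ and each $a\in U\setminus G_i$, it also contains the rules
$$a\leftarrow a,\bar c_1,\dots,\bar c_{i-1},\bar c_{i+1},\dots,\bar c_k$$
for all choices of clauses $c_j$ of $\varphi_j$ with $j\ne i$. Since $k$ is fixed, the construction takes polynomial time.

Rules of the second kind hold in every interpretation. The constraints exclude exactly the sets that falsify every $\varphi_j$. This proves the claim about models.

Let $Z\models\varphi_i$. Then $Z$ falsifies a clause of each $\varphi_j$ with $j\ne i$. So the rules for index $i$ support exactly the atoms of $Z\setminus G_i$. A rule for any other index has some $\bar c_i$ in its body and supports nothing in $Z$. Hence $G_S(Z)=Z\cap G_i$. ∎

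*Proof of Lemma 7.* Every language in EXPTIME is accepted by an alternating Turing machine in polynomial space (Chandra et al. 1981). We may assume that each nonhalting configuration has two successors. For a given input, encode configurations by strings of a polynomial length $n$, other than $0^n$ and $1^n$. Consider the following triples:

- $(0^n,0^n,c)$ for each accepting configuration $c$;
- $(c',c',c)$ for each existential configuration $c$ and each successor $c'$;
- $(c',c'',c)$ for each universal configuration $c$ with successors $c',c''$;
- $(c_0,c_0,1^n)$ for the initial configuration $c_0$.

A circuit recognizing these triples can be built in polynomial time. Adding variables for its gates gives a CNF formula $\varphi$ whose models have exactly these triples as their first three blocks. The least $\varphi$-closed set contains a configuration exactly when the machine accepts from it. Hence it contains $1^n$ exactly when the input is accepted. ∎

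*Construction of $S(\varphi)$.* We check the hypotheses of Lemma 4 for the six types in Section 4.3.

The types are pairwise disjoint. Only types 5 and 6 contain $e$, and among the others only types 3 and 4 contain both $p_1$ and $p_2$. The nonempty set $E$ separates type 2 from 1, type 4 from 3, and type 6 from 5.

The sets $G_1,\dots,G_6$ are, respectively, the empty set, the set of all $d$- and $p$-atoms, $\{p_1,p_2\}$, the set of all $v$-atoms, $\{e\}$, and $U\setminus F$.

Types 1 and 5 are defined by unit clauses. Type 6 is defined by the unit clauses for $F$ and the disjunction of the atoms of $U\setminus F$.

The clauses for type 2 say that $e$ is false, that exactly one atom of each pair $v_j^0,v_j^1$ is true, that at most one atom of each pair $d_j^0,d_j^1$ and of the pair $p_1,p_2$ is true, and that some $d$- or $p$-atom is true. We add
$$\neg p_i\vee\neg d^{\,b}_{(i-1)n+j}\vee v_j^b\qquad(i\in\{1,2\},\ 1\le j\le n,\ b\in\{0,1\}).$$

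The clauses for types 3 and 4 say that $e$ is false, that $p_1$ and $p_2$ are true, and that the $d$-atoms encode a model of $\varphi$. For type 3, we require all $v$-atoms to be false. For type 4, we require some $v$-atom to be true, and add $\neg v_j^b\vee d^{\,b}_{2n+j}$ for all $j\le n$ and $b\in\{0,1\}$. All six formulas have polynomial size. ∎
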